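# Consistent Multiclass Learning with Complex Metrics and Constraints at the Cost of One Oracle Call

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions for learning with complex metrics and constraints call a cost-sensitive learner many times. When that learner minimizes a surrogate loss, each call is a new training run. Narasimhan et al. (2022) asked whether a few optimization steps per call can replace retraining without losing convergence to the optimal feasible classifier. We show that all the calls together can be served for about the price of one. Consider any smooth convex surrogate with weight decay $\mu$, and any convex Lipschitz metric and constraints defined on $d$ error rates. Our algorithm attains optimality and feasibility gaps $O(\rho+\epsilon)$ with $\tilde O((1/\mu+d)/\epsilon^2)$ stochastic gradient evaluations, where $\rho$ is the error of the retrained learner itself. Up to logarithms, this is the cost of training one cost-sensitive classifier and estimating its error rates, and we prove a matching lower bound. The model need not be well specified. The analysis rests on a variant of multiplicative weights whose regret bound contains a negative term that measures how far the trained model moves at every time scale.

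## 1 Introduction

Many goals in classification are non-linear functions of the confusion matrix. Examples are the worst-class error, and accuracy subject to coverage or fairness constraints. Narasimhan et al. (2022) reduce such problems to a *linear minimization oracle* (LMO). An outer algorithm proposes misclassification costs, the oracle returns a near-optimal classifier for those costs with an estimate of its confusion matrix, and the final classifier mixes the oracle's answers. The same pattern underlies reductions for fair and robust learning (Agarwal et al., 2018; Chen et al., 2017).

Narasimhan et al. consider two ways to build the oracle. A plug-in oracle is cheap, but its guarantee needs an accurate class-probability model. Retraining on a weighted surrogate loss did better on several of their datasets, but costs one training run per call. Methods that alternate single gradient steps on the model and the costs avoid this expense, but their guarantees refer to a surrogate relaxation of the problem. In their conclusions, Narasimhan et al. ask for a method that takes a constant number of surrogate steps per call and still converges to the optimal feasible classifier.

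Counting steps per call does not by itself capture the difficulty, since an outer loop can be slowed down until the model catches up. We therefore study the total cost:

> *How much more optimization does a complex metric require than a single linear one?*

For smooth convex surrogates, the answer is a polylogarithmic factor (Table 1). The number of calls stays at $\tilde O(1/\epsilon^2)$, and the average work per call depends on $\epsilon$ only through logarithms.

**Table 1.** Examples processed to reach accuracy $\epsilon$ beyond the oracle's own error, with $d$ error rates and weight decay $\mu$. Logarithms and the smoothness and calibration constants of the surrogate are omitted.

| Method | Cost |
|---|---|
| One LMO call (train and evaluate) | $(1/\mu+d)/\epsilon^2$ |
| First-order outer loop, with retraining | $1/(\mu\epsilon^4)+d/\epsilon^2$ |
| Ellipsoid outer loop, with retraining | $d^2(1/\mu+d)/\epsilon^2$ |
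| Faster cutting planes (Lee et al., 2015), with retraining | $d(1/\mu+d)/\epsilon^2$ |
| **Algorithm 1** (Theorems 6 and 7) | $(1/\mu+d)/\epsilon^2$ |
| **Lower bound** (Theorem 9) | $(1/\mu+d)/\epsilon^2$ |

We arrange the calls in a tree of logarithmic depth and compute each model as a correction to its parent. A correction is cheap when the parent is nearly optimal for the new costs. Two things can prevent this: the costs may drift far over a long stretch of calls, and a small change in the costs may move the trained model a long way. We counter the first by pulling each dual iterate slightly towards its parent. We counter the second by letting the costs respond to the model's own surrogate losses. The regret bound of the outer loop then gains a negative term, which pays for the errors of all the corrections.

### 1.1 Further Related Work

The proxy-Lagrangian and three-player methods of Cotter et al. (2019) and Narasimhan et al. (2019) take one surrogate step per iteration and compete with the optimum of a relaxed problem. Recent work gives an in-training reduction for multiclass fairness (L. Zhang et al., 2026) and consistent surrogates for linear-fractional metrics (Mohri and Zhong, 2026). Methods with one inner step have been analyzed for bilevel optimization (Hong et al., 2023) and constrained Markov decision processes (Lu et al., 2026). We know of no earlier method that matches the guarantee of retraining at the total cost of one call.

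In multi-distribution learning, Z. Zhang et al. (2024) and Peng (2024) show that the number of distributions is only an additive cost in *sample* complexity. The first of these works also controls the trajectory of multiplicative weights, but it solves a new empirical risk minimization problem in every round. Haghtalab et al. (2022) obtain an additive cost in gradient steps when the convex loss is itself the objective. Example 4 shows that ours is a different problem.

Several ingredients are borrowed. The tilted objective of Section 3 is that of the exponential multiplier method (Tseng and Bertsekas, 1993), and Carmon and Hausler (2022) optimize such objectives stochastically. Our estimators combine control variates (Johnson and Zhang, 2013), their arrangement in a tree (Asi et al., 2021), first-order corrections (J. Zhang and Xiao, 2022) and the Poisson estimator (Beskos et al., 2006). Pulling iterates towards a checkpoint resembles the negative momentum of Allen-Zhu (2017). Cancelling errors against negative regret terms is familiar from Syrgkanis et al. (2015). The new steps are Lemmas 4 and 5 and the way they fit together.

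### 1.2 Contributions

- We give an outer loop whose regret controls the movement of the trained model at all time scales, and an incremental LMO that exploits this (Sections 3 and 4).
- We obtain optimality and feasibility guarantees at the cost of one oracle call (Sections 4 and 5), and consistency with weighted logistic regression (Section 6).
- We show that the cost is optimal in $\epsilon$, $\mu$ and $d$ up to logarithms (Section 7).

Proofs omitted from the main text are in Appendix A.

## 2 Preliminaries and Examples

**Notations.** We write $\Delta$ for the probability simplex on $\{0,\dots,d\}$. For positive vectors,
$$\mathrm{KL}(\lambda\|\lambda')=\sum_i\Big(\lambda_i\log\frac{\lambda_i}{\lambda_i'}-\lambda_i+\lambda_i'\Big),\qquad H^2(\lambda,\lambda')=\sum_i\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2,$$
so that $H^2\le\mathrm{KL}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

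### 2.1 Metrics and Constraints Based on Error Rates

A randomized classifier $h$ maps each instance to a distribution over $n$ classes.

**Definition 1 (Cells).** A *cell* is a distribution $P_i$ over pairs $z=(x,y)$ of an instance and a target label, for $i=1,\dots,d$. The error of $h$ on the cell is $e_i[h]=\mathbf P_{(x,y)\sim P_i,\,\hat y\sim h(x)}(\hat y\ne y)$. We add a dummy cell $0$ with $e_0\equiv0$, and write $\mathbf E_i$ for expectation under $P_i$.

The learner may sample from any cell. Cells may be population distributions or parts of a training set.

**Definition 2 (Admissible function).** A function $\psi:[0,1]^d\to\mathbb R$ is *admissible* if it is convex and $\psi(e)\le\psi(e')+\max_i(e_i-e_i')_+$ for all $e,e'$.

**Example 1 (Recall-based metrics).** Take one cell per class. The min-max loss $\max_ie_i$ and the Q-mean loss $(\frac1n\sum_ie_i^2)^{1/2}$ are admissible.

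**Example 2 (Fairness).** For binary labels and a subpopulation $\mathcal G$, let cell $(\mathcal G,j)$ draw $x$ from $\mathcal G$ and attach the target $j$. The constraint $\mathbf P(\hat y=1\mid\mathcal G)-\mathbf P(\hat y=1\mid\mathcal G')\le\tau_0$ becomes $\frac12(e_{\mathcal G,0}+e_{\mathcal G',1}-1-\tau_0)\le0$, and its left side is admissible. This covers demographic parity, equal opportunity and equalized odds, with any number of possibly overlapping groups.

**Example 3 (General metrics).** Let $\psi_0$ be a convex, $L_0$-Lipschitz function of the confusion matrix $C$ in the $\ell_2$-norm, with class priors $\pi$ known. Let cell $(y,j)$ draw $x$ from class $y$ and attach the target $j$, so that $e_{yj}(C)=1-C_{yj}/\pi_y$. For matrices with row sums $\pi$ we have $\|C-C'\|_1\le2n\max_i(e_i(C)-e_i(C'))_+$. Minimizing over non-negative $C'$ with these row sums,
$$\psi(e)=\min_{C'}\Big\{\frac{\psi_0(C')}{2nL_0}+\max_i\big(e_i-e_i(C')\big)_+\Big\}$$
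is therefore admissible, and $\psi(e(C))=\psi_0(C)/(2nL_0)$.

For admissible $\psi,\phi_1,\dots,\phi_K$, we study
$$\psi^*_{\mathrm U}=\inf_h\psi(e[h]),\tag{OP1}$$
$$\psi^*_{\mathrm C}=\inf_h\{\psi(e[h]):\ \phi_k(e[h])\le0\text{ for all }k\}.\tag{OP2}$$

### 2.2 Surrogate-Based Linear Minimization

A model $w$ defines a classifier $h_w$ and incurs a surrogate loss $\ell(w;z)$, which includes weight decay. On the dummy cell it may consist of the weight decay alone. We write $\ell_i(w)=\mathbf E_i\,\ell(w;z)$ and $\ell(w)=(\ell_i(w))_i$.

**Assumption 1 (Smooth convex surrogate).** Models lie in a closed convex subset $\mathcal W$ of a separable Hilbert space, of diameter at most 1. Each $\ell(\cdot;z)$ is convex and $\beta$-smooth on the whole space, where $\beta\ge1$. On $\mathcal W$ it takes values in $[0,1]$ and has gradient norm at most 1. Each $\ell_i$ is $\mu$-strongly convex, where $0<\mu\le1$.

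The bounds of 1 are normalizations, obtained by rescaling $w$ and $\ell$. For weights $\lambda\in\Delta$, retraining means minimizing
$$\mathrm{gap}(w,\lambda)=\langle\lambda,\ell(w)\rangle-\min_{w'\in\mathcal W}\langle\lambda,\ell(w')\rangle .$$

**Assumption 2 (Retraining is an approximate LMO).** There are $\rho\ge0$ and $\Gamma\ge1$ such that, for all $\lambda\in\Delta$ and $w\in\mathcal W$,
$$\langle\lambda,e[h_w]\rangle\le\inf_h\langle\lambda,e[h]\rangle+\rho+\Gamma\sqrt{\mathrm{gap}(w,\lambda)} .$$

This is the usual form of a surrogate regret bound (Bartlett et al., 2006). The constant $\rho$ accounts for misspecification. It may be much larger than $\epsilon$, and our algorithm does not need to know it.

Stochastic gradient descent makes the last term at most $\epsilon$ in expectation after $O(\Gamma^2/(\mu\epsilon^2))$ steps (Rakhlin et al., 2012). Estimating $e[h_w]$ to accuracy $\epsilon$ takes $\tilde O(d/\epsilon^2)$ further examples. Together these give the first row of Table 1.

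**Example 4 (Relaxing the metric is not consistent).** Let class 1 be concentrated at $x_1$, and let class 0 be uniform on $\{x_1,x_2\}$. The optimal worst-class error is $1/3$. Minimizing the worst-class *logistic* loss drives the fitted probability of class 1 at $x_1$ to the positive root of $p^2=1-p$, about $0.62$. The resulting classifier has worst-class error $1/2$.

## 3 Tilted Training Problems

Our outer loop does not choose the weights directly. It chooses offsets $\theta\in\mathbb R^{d+1}$, and the weights then respond to the model. Let $p_i=\exp(\theta_i)/\sum_j\exp(\theta_j)$. For $u=(w,\sigma)$ in $\mathcal U=\mathcal W\times[0,1]$, define
$$\lambda_i(u)=p_i\exp(\ell_i(w)-\sigma),\qquad f_\theta(u)=\sum_i\lambda_i(u)+\sigma,$$
$$\Phi(\theta)=\min_{w\in\mathcal W}\log\sum_i\exp(\theta_i+\ell_i(w)).$$
The function $f_\theta$ is convex, and the scalar $\sigma$ normalizes the weights.

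**Proposition 3 (Structure of the tilted problem).** The function $f_\theta$ has a unique minimizer $u^*=(w^*,\sigma^*)$. Let $\lambda^*=\lambda(u^*)$ and $b(u)=f_\theta(u)-f_\theta(u^*)$. Then $\lambda^*\in\Delta$, $\mathrm{gap}(w^*,\lambda^*)=0$, and
$$b(u)=\mathrm{KL}(\lambda^*\|\lambda(u))+\mathrm{gap}(w,\lambda^*)\ \ge\ \tfrac\mu8\|u-u^*\|^2 .\tag{1}$$
If $(w'^*,\lambda'^*)$ is the solution for another offset $\theta'$, then
$$\Phi(\theta')-\Phi(\theta)-\langle\lambda^*,\theta'-\theta\rangle=\mathrm{KL}(\lambda^*\|\lambda'^*)+\mathrm{gap}(w'^*,\lambda^*)\ \le\ \tfrac12\|\theta'-\theta\|_\infty^2 .\tag{2}$$

*Proof.* See Appendix A.1. ∎

Thus $w^*$ is an ordinary retrained model, for the weights $\lambda^*$. By (2), the Bregman divergence of $\Phi$ includes the loss from using one trained model in place of another.

## 4 Algorithm for Unconstrained Problems

Fix $M=2^J$ with $J\ge1$. For $1\le t\le M$, let $m_t$ be the largest power of two dividing $t$, and call $s(t)=t-m_t$ the *parent* of $t$. Set $m_0=M$ and $\gamma=1/(2J)$.

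### 4.1 Anchored Dual Ascent

Consider a random walk that starts at $M$ and stops at $0$. From $t$ it steps to $t-1$ with probability $1-\gamma$ and jumps to $s(t)$ with probability $\gamma$. Let $c_t$ be the probability that it visits $t$, and let $\alpha_t=(1-\gamma)c_{t+1}$. These numbers can be computed in $O(M)$ time.

---
**Algorithm 1** Anchored Dual Ascent for OP1

1. **Input:** admissible $\psi$, horizon $M$, step size $\eta$
2. **Initialize:** $\theta_0=g_0=0$, and checkpoint $0$ (Section 4.2)
3. **For** $t=1$ **to** $M-1$ **do**
4. $\quad\theta_t=(1-\gamma)(\theta_{t-1}+\eta g_{t-1})+\gamma\,\theta_{s(t)}$
5. $\quad$Obtain $(w_t,\lambda_t)$ from Algorithm 2
6. $\quad\xi_t\in\operatorname{argmin}_{\xi\in[0,1]^d}\ \psi(\xi)-\langle\lambda_t,\xi\rangle$, with coordinate $0$ set to zero
7. $\quad$Draw one example per cell, and let $\hat e_t$ record the errors of $h_{w_t}$
8. $\quad g_t=\hat e_t-\xi_t$
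9. **Output:** $\bar h=\sum_t\alpha_th_{w_t}\big/\sum_t\alpha_t$

---

Sums over $t$ run from $1$ to $M-1$ unless stated otherwise. Let $(w_t^*,\lambda_t^*)$ be the exact solution of the tilted problem at $\theta_t$. We measure its distance from the parent's solution by
$$D_t=\mathrm{KL}(\lambda_t^*\|\lambda_{s(t)}^*)+\mathrm{gap}(w^*_{s(t)},\lambda_t^*).$$

**Lemma 4 (Regret controls movement).** For every sequence $g_t\in[-1,1]^{d+1}$,
$$\eta\Big(\max_i\sum_t\alpha_tg_{t,i}-\sum_t\alpha_t\langle\lambda_t^*,g_t\rangle\Big)+\frac1{4J}\sum_tD_t\ \le\ 1+\log(d+1)+\frac{M\eta^2}2 .$$
Moreover, $1/4\le\alpha_t\le1$.

*Proof.* The walk misses $t$ only by jumping from some $r$ with $s(r)<t<r$. There is at most one such $r$ for each value $m_r\in\{2,4,\dots,2^J\}$. Hence $c_t\ge1-J\gamma=1/2$, and $\alpha_t\ge1/4$.

Any recursion $X_t\le(1-\gamma)X_{t-1}+\gamma X_{s(t)}+Y_t$ unrolls along the walk to $X_M\le X_0+\sum_{t=1}^Mc_tY_t$, and the same holds with equalities. Defining $\theta_M$ by line 4, we get $\theta_M=\eta\sum_t\alpha_tg_t$.

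Apply the identity in (2) at $\theta=\theta_t$, with $\theta'=\theta_{t-1}+\eta g_{t-1}$ and with $\theta'=\theta_{s(t)}$. Average with weights $1-\gamma$ and $\gamma$. The linear terms cancel, leaving
$$\Phi(\theta_t)+\gamma D_t\le(1-\gamma)\Phi(\theta_{t-1}+\eta g_{t-1})+\gamma\Phi(\theta_{s(t)}).$$
By the inequality in (2),
$$\Phi(\theta_{t-1}+\eta g_{t-1})\le\Phi(\theta_{t-1})+\eta\langle\lambda^*_{t-1},g_{t-1}\rangle+\eta^2/2.$$
Unrolling gives
$$\Phi(\theta_M)+\frac\gamma2\sum_tD_t\le\Phi(0)+\eta\sum_t\alpha_t\langle\lambda_t^*,g_t\rangle+\frac{M\eta^2}2 .$$
Finally, $\Phi(0)\le1+\log(d+1)$ and $\Phi(\theta_M)\ge\max_i\theta_{M,i}$. ∎

### 4.2 Incremental Linear Minimization Oracle

A *state* is a pair $\chi=(w,\lambda)$ with $w\in\mathcal W$ and $\lambda$ positive. Define
$$v(w;z)=(\nabla\ell(w;z),-1),\qquad V(\chi)=\sum_i\lambda_i\mathbf E_i\,v(w;z).$$
With $\chi(u)=(w,\lambda(u))$, we have $\nabla f_\theta(u)=V(\chi(u))+(0,1)$.

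The weights $\lambda(u)$ depend on the unknown values $\ell_i(w)$. To estimate them with low variance, we split each loss into a tangent and a remainder:
$$T_{w,z}(\cdot)=\ell(w;z)+\langle\nabla\ell(w;z),\,\cdot-w\rangle,\qquad R(w,w';z)=\ell(w;z)-T_{w',z}(w).$$
Tangents take values in $[-1,1]$ on $\mathcal W$. We write $\mathrm{clip}$ for projection onto this interval.

Checkpoint $t$ stores a state $\chi_t=(w_t,\lambda_t)$, the softmax $p_t$ of $\theta_t$, an estimate $\hat V_t$ of $V(\chi_t)$, and affine functions $\hat T_{t,i}$ that estimate $\mathbf E_iT_{w_t,z}$. For a sufficiently large absolute constant $C_0$, set
$$L=2\log_2(2\beta dM),\qquad N_1=\lceil C_0\beta L^2/\mu\rceil,\qquad N_2=\lceil C_0\beta^2L^4\rceil .$$
Checkpoint $0$ has an arbitrary $w_0\in\mathcal W$ and $\lambda_0=p_0$. Its $\hat V_0$ averages $N_1M$ draws of $v(w_0;z)$ with $i\sim p_0$ and $z\sim P_i$. Its $\hat T_{0,i}$ averages $N_2M$ tangents at $w_0$ from cell $i$. All draws, here and below, are fresh.

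---
**Algorithm 2** Incremental LMO at Call $t$

1. **Input:** $\theta_t$ and checkpoint $s=s(t)$. Set $N=N_1m_t$, $\tau=10L/(\mu N)$ and $\bar p=(p_s+p_t)/2$.
2. Start from $u^{(0)}=(w_s,0)$. **For** $k=0$ **to** $2N-1$, writing $u^{(k)}=(w,\sigma)$, **do**
3. $\quad$Draw $i\sim\bar p$, $\kappa\sim\mathrm{Poisson}(1)$ and $z,z_1,\dots,z_\kappa\sim P_i$
4. $\quad W=p_{t,i}\exp\big(\mathrm{clip}(\hat T_{s,i}(w))-\sigma\big)\prod_{j=1}^{\kappa}\big(1+R(w,w_s;z_j)\big)$
5. $\quad G=\hat V_s+\bar p_i^{-1}\big(Wv(w;z)-\lambda_{s,i}v(w_s;z)\big)+(0,1)$
6. $\quad u^{(k+1)}=\Pi_{\mathcal U}(u^{(k)}-\tau G)$
7. Let $u_t=(w_t,\sigma_t)$ be the average of $u^{(N)},\dots,u^{(2N-1)}$.
8. For each cell $i$, let $\hat T_{t,i}$ be $\hat T_{s,i}$ plus the average of $T_{w_t,z}-T_{w_s,z}$ over $N_2m_t$ draws $z\sim P_i$.
9. Set $\lambda_{t,i}=p_{t,i}\exp\big(\mathrm{clip}(\hat T_{t,i}(w_t))-\sigma_t\big)$.
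10. Let $\hat V_t$ be $\hat V_s$ plus the average of $\bar p_i^{-1}\big(\lambda_{t,i}v(w_t;z)-\lambda_{s,i}v(w_s;z)\big)$ over $N$ draws $i\sim\bar p$, $z\sim P_i$.
11. **Output:** checkpoint $t$

---

Each pass through lines 3–6 evaluates a constant number of gradients in expectation, and moves both the model and its weights.

**Lemma 5 (Movement controls the oracle's errors).** There is an absolute constant $C$ such that
$$\sum_t\mathbf E\big[\mathrm{gap}(w_t,\lambda_t^*)+\|\lambda_t-\lambda_t^*\|_1^2\big]\le C+\frac1{4J}\sum_t\mathbf ED_t .$$
This holds however each $g_t$ is chosen from the past.

*Proof.* See Appendix A.2. ∎

### 4.3 Convergence Guarantee

**Theorem 6 (Convergence of Algorithm 1).** Let Assumptions 1 and 2 hold, let $\psi$ be admissible, and fix $\epsilon\in(0,1)$. Run Algorithm 1 with $\eta=\Gamma^{-1}\sqrt{\log(d+1)/M}$ and a sufficiently large $M=O(\Gamma^2\log(d+1)/\epsilon^2)$. Then
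$$\mathbf E\,\psi(e[\bar h])\le\psi^*_{\mathrm U}+\rho+\epsilon .$$
The expected number of examples drawn, and of loss and gradient evaluations, is
$$O\Big(M\Big(\frac{\beta L^3}{\mu}+\beta^2dL^5\Big)\Big)=\tilde O\Big(\frac{\Gamma^2}{\epsilon^2}\Big(\frac\beta\mu+\beta^2d\Big)\Big).$$

*Proof.* Fix any classifier, with error vector $e^*$. Let $\mathrm{err}_t=\mathrm{gap}(w_t,\lambda_t^*)+\|\lambda_t-\lambda_t^*\|_1^2$. The choice of $\xi_t$ gives
$$\psi(\xi_t)-\langle\lambda_t^*,\xi_t\rangle\le\psi(e^*)-\langle\lambda_t^*,e^*\rangle+\|\lambda_t-\lambda_t^*\|_1 .$$
Add Assumption 2 at $(w_t,\lambda_t^*)$ and apply the AM–GM inequality:
$$\psi(\xi_t)+\langle\lambda_t^*,e[h_{w_t}]-\xi_t\rangle\le\psi(e^*)+\rho+\frac{\eta\Gamma^2}2+\frac{\mathrm{err}_t}\eta .\tag{3}$$

Let $A=\sum_t\alpha_t\ge M/8$. By admissibility, with the dummy cell supplying the positive part,
$$A\,\psi(e[\bar h])\le\sum_t\alpha_t\psi(\xi_t)+\max_{0\le i\le d}\sum_t\alpha_t\big(e_i[h_{w_t}]-\xi_{t,i}\big).$$
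The differences $e[h_{w_t}]-\hat e_t$ are bounded martingale increments. By the Azuma–Hoeffding maximal bound, replacing $e[h_{w_t}]$ with $\hat e_t$ costs at most $\sqrt{M\log(d+1)}$ in expectation.

Now bound the maximum by Lemma 4 and take expectations. Use (3), together with $\mathbf E\langle\lambda_t^*,g_t\rangle=\mathbf E\langle\lambda_t^*,e[h_{w_t}]-\xi_t\rangle$. This yields
$$\begin{aligned}A\big(\mathbf E\psi(e[\bar h])-\psi(e^*)-\rho\big)\le{}&M\eta\Gamma^2+\sqrt{M\log(d+1)}+\frac{1+\log(d+1)}\eta\\&+\frac1\eta\sum_t\mathbf E\Big[\mathrm{err}_t-\frac{D_t}{4J}\Big].\end{aligned}$$
By Lemma 5, the last sum is at most $C$. Dividing by $A$ leaves $O(\Gamma\sqrt{\log(d+1)/M})$, which is at most $\epsilon$.

Call $t$ draws $O((N_1+dN_2)m_t)$ examples in expectation and evaluates each at no more than two models. Since $\sum_{t=0}^{M-1}m_t=M(1+J/2)$, the cost bound follows. ∎

The remaining work is $O(1)$ vector operations per example, and one data-free convex problem (line 6 of Algorithm 1) per call. Only $O(J)$ checkpoints are needed at any time.

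Strong convexity is not essential. For a merely convex surrogate, add weight decay of strength $\epsilon^2/\Gamma^2$ and rescale. This increases $\rho$ by at most $\epsilon$. The cost becomes $\tilde O(\beta\Gamma^4/\epsilon^4+\beta^2\Gamma^2d/\epsilon^2)$, which again matches one call for constant $\beta$ and $\Gamma$.

## 5 Algorithm for Constrained Problems

Like Narasimhan et al. (2022), we assume strict feasibility: for some $r\in(0,1]$, a classifier $h'$ has $\phi_k(e[h'])\le-r$ for all $k$. Write $\phi_+=\max\{0,\phi_1,\dots,\phi_K\}$.

**Theorem 7 (Convergence with constraints).** Under Assumptions 1 and 2 and strict feasibility, run Algorithm 1 on $(r\psi+2\phi_+)/(r+2)$. At the cost stated in Theorem 6, which does not depend on $K$:
$$\textbf{Optimality:}\quad\mathbf E\,\psi(e[\bar h])\le\psi^*_{\mathrm C}+3(\rho+\epsilon)/r;$$
$$\textbf{Feasibility:}\quad\mathbf E\,\phi_+(e[\bar h])\le3(\rho+\epsilon).$$

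*Proof.* The penalized function is admissible. Evaluating $\psi$ and $\phi_+$ at $e[\bar h]$, Theorem 6 gives
$$\mathbf E\big[r(\psi-\psi^*_{\mathrm C})+2\phi_+\big]\le3(\rho+\epsilon),$$
which implies optimality. By convexity, the mixture of $\bar h$ and $h'$ in the proportion $r:\phi_+$ is feasible. An admissible function varies by at most 1, so $\psi^*_{\mathrm C}\le\psi+\phi_+/r$. Substituting this into the display gives feasibility. ∎

## 6 Consistency with Weighted Logistic Regression

Let $\varphi$ be a feature map into a separable Hilbert space with $\|\varphi(x)\|\le1$, and let $B\ge\max\{1,\log n\}$. A model $w=(w^1,\dots,w^n)$ with $\|w\|\le1/2$ has logits $B\langle w^j,\varphi(x)\rangle$, and $h_w$ predicts the class with the largest logit. With $\mathrm{CE}$ the softmax cross-entropy, set
$$\ell(w;z)=\frac{\mathrm{CE}(w;z)}{4B}+\frac\mu2\|w\|^2 .$$
Assumption 1 holds with $\beta=1+B/4$. Let $A_B$ be the supremum, over $\lambda\in\Delta$, of the excess weighted cross-entropy of the best model over the best measurable predictor.

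**Corollary 8 (Consistency).** Assumption 2 holds with $\rho=\sqrt{2A_B+B\mu}$ and $\Gamma=\sqrt{8B}$. Suppose that linear functions of $\varphi$ are dense in $L_1$ of the instance marginal of $\sum_{i\ge1}P_i$. Then, with $\mu=B^{-2}$, $\epsilon=1/B$ and $B\to\infty$, the algorithms of Theorems 6 and 7 are consistent for OP1 and OP2.

*Proof.* See Appendix A.3. ∎

The cost is polynomial in $B$, even though the curvature of the logistic loss can be exponentially small in $B$.

## 7 Lower Bound

**Theorem 9 (Optimality of the cost).** Let $d\ge2$, $\epsilon\le2^{-10}$ and $256\epsilon^2\le\mu\le1$. Suppose an algorithm has expected excess loss at most $\epsilon$ on every instance of OP1 satisfying Assumptions 1 and 2 with $\beta=1$, $\Gamma=3$ and $\rho=0$. Then on some such instance it draws $\Omega((1/\mu+d)/\epsilon^2)$ examples in expectation.

*Proof.* See Appendix A.4. ∎

The bound allows unlimited computation on the examples. In particular, it applies to methods that access the data through stochastic gradients and predictions.

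## 8 Conclusions

For smooth convex surrogates, a convex Lipschitz metric with constraints can be optimized as cheaply as one cost-sensitive classifier can be trained and evaluated, up to logarithms and the constants of the surrogate. This answers the question of Narasimhan et al. (2022) in terms of total cost. The work per call is independent of the accuracy on average and up to logarithms, although individual calls vary in length.

The result is theoretical. We have not optimized the constants or the logarithmic factors, and we report no experiments. It remains open whether smoothness can be dropped, whether the $d$ stored tangents can be avoided, and what survives for non-convex models.

## Appendix A. Proofs

### A.1 Proof of Proposition 3 (Structure of the Tilted Problem)

For fixed $w$, the best $\sigma$ is $\log\sum_ip_i\exp(\ell_i(w))$. It lies in $[0,1]$ and makes the weights sum to one. The resulting value of $f_\theta$ is one plus this logarithm, which is $\mu$-strongly convex in $w$. It therefore has a unique minimizer $w^*$, and this point also attains $\Phi(\theta)$. The gradient there is $\sum_i\lambda_i^*\nabla\ell_i(w^*)$, so first-order optimality gives $\mathrm{gap}(w^*,\lambda^*)=0$.

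Let
$$a_i=\log(\lambda_i(u)/\lambda_i^*)=\ell_i(w)-\ell_i(w^*)-(\sigma-\sigma^*)\in[-2,2].$$
Then
$$\mathrm{KL}(\lambda^*\|\lambda(u))=-\mathrm{gap}(w,\lambda^*)+\sigma-\sigma^*-1+\sum_i\lambda_i(u),$$
which is the identity in (1). Since $\exp(a)-1-a\ge a^2/4$ on $[-2,2]$,
$$\sum_i\lambda_i^*a_i^2\le4\,\mathrm{KL}(\lambda^*\|\lambda(u)).\tag{4}$$
Also $|\sigma-\sigma^*|\le|a_i|+\|w-w^*\|$ for every $i$, and $\mathrm{gap}(w,\lambda^*)\ge\frac\mu2\|w-w^*\|^2$. Hence
$$\|u-u^*\|^2\le8\,\mathrm{KL}(\lambda^*\|\lambda(u))+3\|w-w^*\|^2\le8b(u)/\mu.$$

For the identity in (2), substitute $\log\lambda_i^*=\theta_i+\ell_i(w^*)-\Phi(\theta)$ and its primed counterpart into $\mathrm{KL}(\lambda^*\|\lambda'^*)$. For the inequality, use $w^*$ in the minimum defining $\Phi(\theta')$. This gives $\Phi(\theta')\le\Phi(\theta)+\log\sum_i\lambda_i^*\exp(\theta_i'-\theta_i)$, and Hoeffding's lemma completes the proof. ∎

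### A.2 Proof of Lemma 5 (Errors of the Incremental LMO)

Constants hidden by $\lesssim$ do not depend on $C_0$. We use throughout that the weights $\lambda(u)$, $\lambda_t^*$ and $\lambda_t$ of call $t$ are coordinate-wise within a factor $\exp(2)$ of $p_t$.

**Step 1: a distance that bounds all variances.** Define
$$\mathrm{dist}^2(\chi,\chi')=\sum_i\mathbf E_i\big\|\sqrt{\lambda_i}\,v(w;z)-\sqrt{\lambda_i'}\,v(w';z)\big\|^2,$$
$$q_i(w,w')=\mathbf E_i\|\nabla\ell(w;z)-\nabla\ell(w';z)\|^2 .$$
As an $L_2$ distance, $\mathrm{dist}$ obeys the triangle inequality. The last coordinate of $v$ contributes exactly $H^2(\lambda,\lambda')$. Writing $\sqrt{\lambda_i}v-\sqrt{\lambda_i'}v'=\sqrt{\lambda_i}(v-v')+(\sqrt{\lambda_i}-\sqrt{\lambda_i'})v'$ and using $\|v'\|^2\le2$, we get
$$\mathrm{dist}^2(\chi,\chi')\asymp H^2(\lambda,\lambda')+\sum_i\lambda_iq_i(w,w').\tag{5}$$
By symmetry, (5) also holds with $\lambda_i'$ in the sum. If $\lambda_i,\lambda_i'\lesssim\bar p_i$ for all $i$, then writing $\lambda_iv-\lambda_i'v'=\lambda_i(v-v')+(\lambda_i-\lambda_i')v'$ gives
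$$\sum_i\bar p_i^{-1}\mathbf E_i\|\lambda_iv(w;z)-\lambda_i'v(w';z)\|^2\lesssim\mathrm{dist}^2(\chi,\chi').\tag{6}$$

A convex $\beta$-smooth loss satisfies $\|\nabla\ell(w;z)-\nabla\ell(w';z)\|^2\le2\beta R(w,w';z)$. If $\chi^*=(w^*,\lambda^*)$ solves a tilted problem, first-order optimality gives $\sum_i\lambda_i^*\mathbf E_iR(w,w^*;z)\le\mathrm{gap}(w,\lambda^*)$. Therefore
$$\mathrm{dist}^2(\chi,\chi^*)\lesssim\beta\big(\mathrm{KL}(\lambda^*\|\lambda)+\mathrm{gap}(w,\lambda^*)\big).$$
In particular, at call $t$,
$$\mathrm{dist}^2(\chi(u),\chi_t^*)\lesssim\beta\,b(u),\qquad\mathrm{dist}^2(\chi^*_{s(t)},\chi_t^*)\lesssim\beta D_t .\tag{7}$$

Convexity and the diameter bound give, on $\mathcal W$,
$$0\le R(w,w';z)\le\|\nabla\ell(w;z)-\nabla\ell(w';z)\|\le2 .\tag{8}$$
Equip affine functions with the Hilbert norm $\|T\|^2=T(w_0)^2+\|\nabla T\|^2$, so that $\sup_{\mathcal W}|T|\le\sqrt2\|T\|$. The function $T_{w,z}-T_{w',z}$ equals $R(w,w';z)$ at $w$. So (8) implies
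$$\|T_{w,z}-T_{w',z}\|\le3\|\nabla\ell(w;z)-\nabla\ell(w';z)\| .\tag{9}$$

Denote the estimation errors at checkpoint $t$ by
$$\zeta_t=\hat V_t-V(\chi_t),\qquad\nu_{t,i}=\|\hat T_{t,i}-\mathbf E_iT_{w_t,z}\| .$$

**Step 2: one call.** Condition on everything before call $t$. Let $s=s(t)$, $\mathcal N=\sum_ip_{t,i}\nu_{s,i}^2$ and $\delta^2=\mathrm{dist}^2(\chi_s,\chi_t^*)$. We claim that
$$\mathbf E\,b(u_t)\lesssim\frac{L\delta^2}{\mu N}+\frac{\|\zeta_s\|^2}\mu+\beta\mathcal N+\exp(-L).\tag{10}$$

Fix an iterate $u=(w,\sigma)$, and abbreviate $R=R(w,w_s;z)$. Given $i$, the product in line 4 has mean $\exp(\mathbf E_iR)$ and variance $\exp(2\mathbf E_iR)(\exp(\mathbf E_iR^2)-1)$. By (8), this variance is $\lesssim q_i(w,w_s)$. We have $\ell_i(w)=\mathbf E_iT_{w_s,z}(w)+\mathbf E_iR$, and clipping does not increase the error of $\hat T_{s,i}(w)$. Hence
$$\big|\mathbf E[W\mid i]-\lambda_i(u)\big|\lesssim p_{t,i}\nu_{s,i},\qquad\mathbf E\big[(W-\lambda_i(u))^2\mid i\big]\lesssim p_{t,i}^2\big(\nu_{s,i}^2+q_i(w,w_s)\big).\tag{11}$$

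*Second moment of the direction.* We have
$$\begin{aligned}G-\nabla f(u^*)={}&\zeta_s+\big(V(\chi_s)-V(\chi_t^*)\big)+\frac{W-\lambda_i(u)}{\bar p_i}\,v(w;z)\\&+\frac{\lambda_i(u)v(w;z)-\lambda_{s,i}v(w_s;z)}{\bar p_i}.\end{aligned}$$
Bound the second term by Jensen's inequality and (6), the third by (11) and (5), and the fourth by (6). By (7), $\mathrm{dist}^2(\chi(u),\chi_s)\lesssim\beta b(u)+\delta^2$. Thus
$$\mathbf E\|G-\nabla f(u^*)\|^2\lesssim\|\zeta_s\|^2+\delta^2+\mathcal N+\beta b(u).\tag{12}$$

*Mean of the direction.* We have $\mathbf EG=\nabla f(u)+\zeta_s+\zeta'$, where
$$\zeta'=\sum_i\big(\mathbf E[W\mid i]-\lambda_i(u)\big)\mathbf E_iv(w;z).$$
With $a_i$ as in Appendix A.1,
$$\langle\mathbf E_iv(w;z),u-u^*\rangle=a_i+\mathbf E_iR(w^*,w;z).$$
By (4), (8), (5) and (7), the squares of these numbers have $p_t$-weighted sum $\lesssim\beta b(u)$. The Cauchy–Schwarz inequality and (11) then give $|\langle\zeta',u-u^*\rangle|\lesssim\sqrt{\beta\mathcal Nb(u)}$. By (1), $|\langle\zeta_s,u-u^*\rangle|\le\|\zeta_s\|\sqrt{8b(u)/\mu}$. By convexity, $\langle\nabla f(u),u-u^*\rangle\ge b(u)$. Therefore
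$$\langle\mathbf EG,u-u^*\rangle\ge\tfrac34b(u)-O\big(\|\zeta_s\|^2/\mu+\beta\mathcal N\big).\tag{13}$$

*Progress.* Let
$$Q(u)=\|u-u^*\|^2+2\tau\langle\nabla f(u^*),u-u^*\rangle .$$
The inner product lies in $[0,b(u)]$, and $\tau\le10/(C_0\beta)\le1$. So $0\le Q(u)\le10b(u)/\mu$ and $Q(u)\lesssim1$.

For the next iterate $u^+$, the projection satisfies $\langle u^+-u+\tau G,\,u^+-u^*\rangle\le0$. Put $\tilde u=u-u^*-\tau(G-\nabla f(u^*))$. The last inequality then reads
$$\|u^+-u^*\|^2+\tau\langle\nabla f(u^*),u^+-u^*\rangle\le\langle u^+-u^*,\tilde u\rangle\le\tfrac12\|u^+-u^*\|^2+\tfrac12\|\tilde u\|^2.$$
Consequently,
$$Q(u^+)\le\|\tilde u\|^2=Q(u)-2\tau\langle G,u-u^*\rangle+\tau^2\|G-\nabla f(u^*)\|^2 .$$
For large $C_0$, (12) and (13) yield
$$\mathbf EQ(u^{(k+1)})\le\mathbf EQ(u^{(k)})-\tau\,\mathbf Eb(u^{(k)})+\tau\mathcal E,\qquad\mathcal E\lesssim\tau\delta^2+\|\zeta_s\|^2/\mu+\beta\mathcal N .$$
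Using $b\ge\mu Q/10$ over the first $N$ steps gives $\mathbf EQ(u^{(N)})\le\exp(-L)Q(u^{(0)})+10\mathcal E/\mu$. Summing over the next $N$ steps and using the convexity of $b$ gives $\mathbf Eb(u_t)\le\mathbf EQ(u^{(N)})/(\tau N)+\mathcal E$. Since $\tau N=10L/\mu$, this proves (10).

**Step 3: errors along the tree.** Expectations are now unconditional. Let $\mathrm{anc}(t)=\{t,s(t),s(s(t)),\dots,0\}$, a set of at most $J+1$ indices. Then $r\in\mathrm{anc}(t)$ exactly when $r\le t<r+m_r$. Each index is the parent of at most $J$ calls.

Put $\Delta_t=\mathbf E\,\mathrm{dist}^2(\chi_t,\chi_{s(t)})$ for $t\ge1$, and $\Delta_0=1$. Define
$$\bar D=\sum_t\mathbf ED_t,\qquad S=1+\bar D+\sum_t\big(\Delta_t+\mathbf E\,\mathrm{dist}^2(\chi_{s(t)},\chi_t^*)\big).$$

The error $\zeta_t$ is a sum of martingale increments, one for each $r\in\mathrm{anc}(t)$. The increment at $r$ has second moment $\lesssim\Delta_r/(N_1m_r)$, by (6) for $r\ge1$ and by boundedness for $r=0$. It appears in $m_r$ of the sums, so
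$$\sum_t\mathbf E\|\zeta_{s(t)}\|^2\lesssim S/N_1 .\tag{14}$$

Likewise, $\hat T_{t,i}-\mathbf E_iT_{w_t,z}=\sum_{r\in\mathrm{anc}(t)}Z_{r,i}$. Given the past, $Z_{r,i}$ is a centered average of $N_2m_r$ independent bounded terms. Define
$$\mathcal N_t=(J+1)\sum_{r\in\mathrm{anc}(t)}\sum_ip_{t,i}\|Z_{r,i}\|^2 ,$$
which bounds both $\sum_ip_{t,i}\nu_{t,i}^2$ and $\sum_ip_{t,i}\nu_{s(t),i}^2$.

The weights $p_t$ may depend on $Z_{r,i}$, so we change weights:
$$\sum_ip_{t,i}\|Z_{r,i}\|^2\lesssim\sum_i\lambda_{r,i}^*\|Z_{r,i}\|^2+H^2(\lambda_t^*,\lambda_r^*)\max_i\|Z_{r,i}\|^2 .$$
The vector $\lambda_r^*$ is fixed before $Z_{r,i}$ is drawn. By (9) and (5), the first term has expectation $\lesssim\Delta_r/(N_2m_r)$. At $r=0$ this follows from boundedness.

For the second term we use the inequality of Pinelis (1994): an average of $k$ independent centered Hilbert-space vectors of norm at most $a$ has norm above $x$ with probability at most $2\exp(-kx^2/(2a^2))$. Thus $\max_i\|Z_{r,i}\|^2\lesssim L/(N_2m_r)$ outside an event of probability $O(d\exp(-2L))$. On that event, the second term is $O(1)$. Moreover, the triangle inequality for $H$ gives
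$$H^2(\lambda_t^*,\lambda_r^*)\le J\sum_{j\in\mathrm{anc}(t),\ j>r}D_j .$$
A given $j$ lies in $\mathrm{anc}(t)$ for $m_j$ values of $t$, and its proper ancestors satisfy $\sum_r1/m_r\le1/m_j$. Summing over $t$ and $r$, and using the definition of $L$,
$$\sum_t\mathbf E\mathcal N_t\lesssim\frac{JS}{N_2}+\frac{J^2L\bar D}{N_2}+MJ^2d\exp(-2L)\lesssim\frac{L^3S}{N_2}+\frac1\beta .\tag{15}$$

**Step 4: closing the recursion.** Let $Y=\sum_t\mathbf E[b(u_t)+\mathcal N_t]$, where each $b$ refers to its own call. This quantity is finite. By (10), (14) and (15),
$$Y\lesssim1+\Big(\frac L{\mu N_1}+\frac{\beta L^3}{N_2}\Big)S\lesssim1+\frac S{C_0\beta L}.$$

Line 9 of Algorithm 2 gives $H^2(\lambda_t,\lambda(u_t))\lesssim\mathcal N_t$. So (5) and (7) imply
$$\mathrm{dist}^2(\chi_t,\chi_t^*)\lesssim\beta b(u_t)+\mathcal N_t\qquad(t\ge1),$$
while $\mathrm{dist}^2(\chi_0,\chi_0^*)\lesssim1$. The triangle inequality, (7) and the bound on the number of children now give
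$$S\lesssim J(1+\beta Y)+\beta\bar D .$$
Since $J\le L$, we obtain $Y\lesssim1+Y/C_0+\bar D/(C_0J)$. For large $C_0$, this means $Y\lesssim1+\bar D/(C_0J)$.

Finally, (1) gives $\mathrm{gap}(w_t,\lambda_t^*)\le b(u_t)$, and
$$\|\lambda_t-\lambda_t^*\|_1^2\lesssim H^2(\lambda_t,\lambda_t^*)\lesssim b(u_t)+\mathcal N_t .$$
The left side of Lemma 5 is therefore $\lesssim Y$. Taking $C_0$ large enough makes the coefficient of $\bar D$ at most $1/(4J)$. ∎

### A.3 Proof of Corollary 8 (Consistency)

Fix $\lambda$ and consider the measure $\sum_{i\ge1}\lambda_iP_i$, which has mass at most one. At each $x$, the excess error of $h_w$ is at most the $\ell_1$ distance between the conditional label distribution and the model's softmax. By Pinsker's and Jensen's inequalities, the total excess error is at most the square root of twice the excess cross-entropy.

The weight decay varies by at most $\mu/8$ on $\mathcal W$. So the excess cross-entropy is at most $A_B+4B(\mathrm{gap}(w,\lambda)+\mu/8)$, which gives the stated $\rho$ and $\Gamma$.

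Bounded measurable logits approach the optimal cross-entropy, and cross-entropy is Lipschitz in the logits. Under the density assumption, the approximation error for each $\lambda$ therefore decreases to zero as $B\to\infty$. This error is continuous in $\lambda$: the best-model risk is a minimum of uniformly bounded linear functions, and the optimal risk is continuous by dominated convergence. Dini's theorem gives $A_B\to0$, and so $\rho+\epsilon\to0$.

Convergence in probability follows from Markov's inequality. For OP1 we apply it to $\psi-\psi^*_{\mathrm U}$. For OP2 we apply it to the non-negative variables $\phi_+$ and $r(\psi-\psi^*_{\mathrm C})+\phi_+$. ∎

### A.4 Proof of Theorem 9 (Lower Bound)

We use two standard testing arguments, on instances that satisfy our assumptions. Labels are $\pm1$, and $x$ is uniform on $\{1,\dots,k\}$ in every cell. Let $\mathcal W$ be the ball of radius $1/2$ in $\mathbb R^k$, let $h_w(x)=\operatorname{sign}(w_x)$, and set
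$$\ell(w;z)=\tfrac14-\tfrac12yw_x+\tfrac\mu2\|w\|^2 .$$
Assumption 1 holds with $\beta=1$.

For weights $\lambda$, let $\bar y_x=\sum_{i\ge1}\lambda_i\mathbf E_i[y\mid x]$. Up to a constant, the weighted surrogate is $-\langle\bar y,w\rangle/(2k)+\frac\mu2\|w\|^2$. The excess weighted error of $h_w$ is $\frac1k\sum_{x\in I}|\bar y_x|$, where $I$ is the set on which $h_w$ has the wrong sign.

**The term $1/(\mu\epsilon^2)$.** Take $k=\lfloor1/\mu\rfloor$, identical cells and $\psi=e_1$. Let $\mathbf E[y\mid x]=\pm\delta$ with independent uniform signs, where $\delta=8\epsilon$.

The unconstrained minimizer $\bar y/(2k\mu)$ has norm at most $\delta\sqrt k\le1/2$, so it lies in $\mathcal W$. Hence $\mathrm{gap}(w,\lambda)\ge\frac1{8k}\sum_{x\in I}\bar y_x^2$. By the Cauchy–Schwarz inequality, Assumption 2 holds with $\rho=0$ and $\Gamma=3$.

Suppose the expected number of draws is at most $k/(6\delta^2)$ on every instance. By the chain rule, flipping one sign changes the law of the transcript by a KL divergence of at most $(3\delta^2/k)\cdot k/(6\delta^2)=1/2$. The total variation distance is then at most $1/2$. Averaged over the signs, the prediction at each $x$ is therefore wrong with probability at least $1/4$. The expected excess loss is at least $\delta/4>\epsilon$.

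**The term $d/\epsilon^2$.** Take $k=1$. If $w$ has the wrong sign, comparison with the model $\bar y/2$ gives $\mathrm{gap}(w,\lambda)\ge\bar y^2/8$. So Assumption 2 holds again.

Let cell 1 always have label $-1$, and let the other cells have label $+1$ with probability $3/4$. Take
$$\psi(e)=\max\{e_1+3/8,\ e_2,\dots,e_d\}.$$
A classifier that predicts $+1$ with probability $q$ has $e_1=q$ and $e_i=3/4-q/2$ for $i\ge2$. The optimum is $q=1/4$, and the excess loss is at least $q-1/4$.

Let $\delta=128\epsilon\le1/8$, and suppose the expected number of draws on this instance is at most $(d-1)/(20\delta^2)$. Then some cell $i\ge2$ is sampled at most $1/(20\delta^2)$ times in expectation. Form a second instance by raising that cell's label probability to $3/4+\delta$. Its optimum is
$$q^*=\frac14+\frac{\delta}{3+4\delta}\ge\frac14+\frac\delta4,$$
and its excess loss is at least $(q^*-q)/2$.

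Each draw from cell $i$ contributes at most $10\delta^2$ to the KL divergence between the two transcripts, so their total variation distance is at most $1/2$. On one of the two instances, the output therefore falls on the wrong side of $1/4+\delta/8$ with probability at least $1/4$. Its expected excess loss is then at least $\delta/64>\epsilon$.

The larger of the two lower bounds is $\Omega((1/\mu+d)/\epsilon^2)$. ∎
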